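# The PLS Threshold Is the Information Limit of the Cross-Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** PLS-SVD sees two data blocks only through their cross-covariance matrix. Léger and Chatelain located the threshold $\tau$ above which a signal produces an outlying singular value of this matrix. They also found three defects: individual components create outliers, joint components are duplicated, and singular vectors are skewed. We show that no other processing of the same matrix does better. To each signal we attach a list of effective spikes, and we prove that two signals whose lists agree on $[\tau,\infty)$ give mutually contiguous laws. Hence nothing below $\tau$ can be detected reliably, even when principal component analysis succeeds on each block. Joint and individual components cannot be told apart at any signal strength, and the minimax overlap with a loading direction is attained by a single PLS singular vector. The proof connects the spiked product of two real Gaussian matrices to the noise-only product through an auxiliary canonical correlation model.

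## 1. Introduction

Partial least squares (PLS) looks for directions along which two blocks $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$, measured on the same samples, have large covariance. Its simplest variant, PLS-SVD, returns the leading singular vectors of
$$S=\frac1{\sqrt{pq}}X^\top Y .$$
Rank selection from the scree plot of $S$, shrinkage of its singular values and rotation of its singular vectors also use the data only through this matrix. We work in the following regime.

**Assumption 1.1 (High-dimensional regime).** $n,p,q\to\infty$ with $n/p\to\beta_p>0$ and $n/q\to\beta_q>0$.

Léger and Chatelain [10] analyzed PLS-SVD when each block is the sum of a joint signal, an individual signal and noise. Their results are governed by the function
$$\xi(w)=\frac{(w+1)(w+\beta_p)(w+\beta_q)}{w^2},\qquad \xi'(w)=\frac{w^3-(\beta_p\beta_q+\beta_p+\beta_q)w-2\beta_p\beta_q}{w^3}.$$
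Let $\tau$ be the positive zero of $\xi'$. Then $\xi$ decreases on $(0,\tau)$ and increases on $(\tau,\infty)$. The squared singular values of $S$ form a bulk that ends at $x_+=\xi(\tau)$, and a signal of effective strength $\lambda>\tau$ produces an outlier at $\xi(\lambda)$. The same paper shows that outliers may be spurious or duplicated and that their singular vectors are skewed. It proposes the design of corrective filters as a research direction.

These are statements about one algorithm, and a better use of $S$ might lower the threshold or repair the defects. We prove that this is impossible.

### 1.1. Related Works

**Spectra of cross-covariance matrices.** The noise-only bulk is described in [16]. Outliers and overlaps are computed in [10] and, concurrently, by Mergny and Zdeborová [12]. The latter also observe that PLS-SVD can fail where principal component analysis (PCA) succeeds. Neither paper bounds the performance of other functions of $S$. Explicit densities for spiked products are available for complex matrices [1].

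**Limits for the full data.** The optimal threshold for one correlated spike, when both $X$ and $Y$ are observed, was derived by Keup and Zdeborová [9]. Algorithms reaching it were given by Li [11] and by Du, Hu and Lepsveridze [6], who also prove a matching lower bound. Such bounds cannot give our result, because many signals below $\tau$ are detectable from $(X,Y)$. We must show that forming the product destroys this information.

**Contiguity in spiked models.** Contiguity below the spectral threshold is known for one sample covariance matrix [13] and for the five classical eigenvalue ensembles of multivariate analysis [8]. Versions for general priors appear in [4, 14]. These works start from a likelihood ratio that is an explicit integral over the spike. No comparable formula appears to be known for a product of two real Wishart matrices, and our proof does not need one. Its last step borrows from [3, 13] the comparison of a subcritical spherical integral with a log-determinant.

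### 1.2. Summary of Contributions

- **Exact reduction.** With Gaussian loadings, the law of $S$ depends on the signal only through a list of effective spikes, at every sample size (Proposition 3.1).
- **Sharp lower bound for testing.** Apart from spikes exactly equal to $\tau$, two signals can be reliably distinguished from $S$ if and only if their lists differ above $\tau$ (Theorem 3.2). This is the main result.
- **Spurious and duplicated spikes.** Any set of outliers is compatible with every joint rank from zero to the number of outliers (Corollary 3.3).
- **Sharp lower bound for estimation.** No estimator based on $S$ has a larger minimax overlap than the best PLS singular vector (Theorem 3.5).
- **Comparison with PCA.** The dominance of PLS over PCA, proved in [10] under perfect alignment, persists down to an explicit alignment level. Below that level it fails for every method based on $S$ (Proposition 4.1).

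**Outline of the paper.** Section 2 sets up the model, Section 3 states the main results, Section 4 treats PCA, and Section 5 discusses the scope. The longer proofs are in the appendices.

## 2. Model for the Cross-Covariance Experiment

### 2.1. General Notations

We write $s_1\ge s_2\ge\cdots$ for the singular values of $S$, padded with zeros, and $s=(s_1,\dots,s_n)$. The left singular vectors are $\hat u_1,\dots,\hat u_p$. A *frame* is a matrix with orthonormal columns. Limits of random variables are in probability, and $O_P(1)$ means tight.

Two sequences of laws are *mutually contiguous*, written $\mathbb P\bowtie\mathbb Q$, if $\mathbb P(\mathcal E_n)\to0$ is equivalent to $\mathbb Q(\mathcal E_n)\to0$ for all events $\mathcal E_n$. In that case no test between them has both error probabilities tending to zero.

### 2.2. Signal-Plus-Noise Model

Fix $k$ and a *configuration* $(A,B)$ of $k\times k$ matrices. We consider
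$$X=\sqrt p\,TAU^\top+E,\qquad Y=\sqrt q\,TBV^\top+F. \tag{2.1}$$
Here $T\in\mathbb R^{n\times k}$, $U\in\mathbb R^{p\times k}$ and $V\in\mathbb R^{q\times k}$ are frames, and $E,F$ are independent with i.i.d. $\mathcal N(0,1)$ entries.

Any pair of signals of bounded rank has this form, including the signals $T_XP^\top+M$ and $T_YR^\top+N$ of [10]. The noiseless cross-covariance is $UA^\top BV^\top$, so the *joint rank* is $\operatorname{rank}(A^\top B)$. In the notation of [10], $K_P=P^\top P/p$ and $K_R=R^\top R/q$ carry the joint strengths, and $\Sigma=T_X^\top T_Y=\operatorname{diag}(\rho_1,\dots,\rho_r)$ carries the alignments.

The loadings $U,V$ are unknown. We call them *Haar* when they are independent uniform frames, and *Gaussian* when $\sqrt p\,U$ and $\sqrt q\,V$ are replaced by independent standard Gaussian matrices. By rotational invariance, the law of $s$ is the same for Haar loadings and for every deterministic choice of $T,U,V$.

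**Definition 2.1 (Effective spikes).** Let $C_X=I+AA^\top$ and $C_Y=I+BB^\top$. Let $1+\lambda_1\ge\dots\ge1+\lambda_k\ge1$ be the eigenvalues of $C_Y^{1/2}C_XC_Y^{1/2}$, with orthonormal eigenvectors $f_1,\dots,f_k$. The list $\Lambda$ of *effective spikes* consists of the nonzero $\lambda_j$, with multiplicity.

An individual component of strength $\lambda$ contributes the spike $\lambda$. For one joint component with strengths $\lambda_P,\lambda_R$ and alignment $\rho$, the trace and determinant of $C_XC_Y$ show that the spikes are the nonzero roots of
$$(\lambda-\lambda_P)(\lambda-\lambda_R)=\rho^2(1+\lambda)\lambda_P\lambda_R. \tag{2.2}$$
This is the rank-one case of the quadratic eigenvalue problem of [10, §3.4].

## 3. Analysis of the Cross-Covariance Matrix in the High-Dimensional Regime

### 3.1. Reduction to the effective spikes

Let $D_\Lambda$ be the $n\times n$ diagonal matrix with entries $\sqrt{1+\lambda_j}$ followed by ones. Let $G_1\in\mathbb R^{n\times p}$ and $G_2\in\mathbb R^{n\times q}$ be independent standard Gaussian matrices.

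**Proposition 3.1 (Exact reduction).** *With Gaussian loadings, $S$ has the law of $G_1^\top D_\Lambda G_2/\sqrt{pq}$ for every $n,p,q$.*

*Proof.* The columns of $X$ are i.i.d. $\mathcal N(0,\bar C_X)$, where $\bar C_X=I_n+TAA^\top T^\top$, and likewise for $Y$. Thus $X^\top Y$ has the law of $G_1^\top\bar C_X^{1/2}\bar C_Y^{1/2}G_2$. The middle factor equals $OD_\Lambda O'$ for orthogonal matrices $O,O'$, which $G_1$ and $G_2$ absorb. ∎

We write $\mathbb G_\Lambda$ for the resulting law of $s$. In particular, $\mathbb G_\emptyset$ is the noise-only law.

### 3.2. Detection

**Theorem 3.2 (What $S$ determines).** *Consider two configurations with lists $\Lambda$ and $\Lambda'$, each with Haar or Gaussian loadings.*

1. *If $\Lambda$ and $\Lambda'$ have the same entries in $[\tau,\infty)$, counted with multiplicity, then the two laws of $S$ are mutually contiguous.*
2. *If their entries in $(\tau,\infty)$ differ, then a test based on one singular value has both error probabilities tending to zero.*

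*For deterministic loadings, the same statements hold for the laws of $s$.*

The proof is in Appendices B and C. In particular, if all effective spikes are below $\tau$, then $S$ is contiguous to pure noise. No test based on $S$ is then consistent uniformly over the loadings, and no test based on $s$ is consistent for any loadings.

The core of the proof treats one spike $\lambda<\tau$. The equation $\xi(x)=\xi(\lambda)$ has two further roots, $w>\tau$ and $-\gamma<0$. The root $w$ defines a canonical correlation model whose likelihood ratio depends only on $S$, and which can be compared with noise. The root $-\gamma$ defines a change of variables that compares this model with the spiked one.

### 3.3. Joint and individual components

**Corollary 3.3 (The joint rank is not identifiable).** *Let $\Lambda$ be any list of $J$ positive numbers. For each $r\in\{0,\dots,J\}$ there is a configuration with list $\Lambda$ and joint rank $r$. If $J=2$ and $\lambda_1\ne\lambda_2$, then $\Lambda$ also arises from one partially aligned joint component alone. All these configurations give identical laws of $S$ under Gaussian loadings, and mutually contiguous laws under Haar loadings.*

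*Proof.* Take $A,B$ diagonal. Set $A_{jj}^2=B_{jj}^2=\sqrt{1+\lambda_j}-1$ for $j\le r$, and $A_{jj}^2=\lambda_j$, $B_{jj}=0$ for $j>r$. For the second claim, use (2.2) with
$$\lambda_P=\lambda_R=\sqrt{(1+\lambda_1)(1+\lambda_2)}-1,\qquad \rho^2=1-\lambda_1\lambda_2/\lambda_P^2 .$$
The Cauchy–Schwarz inequality gives $0<\rho<1$. Now apply Proposition 3.1 and Theorem 3.2. ∎

**Remark 3.4 (Three models with one law).** Let $\beta_p=\beta_q=1$, so that $\tau=2$. Each of the following has the list $(8,3)$:

- two individual components of $X$, of strengths $8$ and $3$;
- one joint component with $\lambda_P=\lambda_R=5$ and $\rho=1/5$;
- two perfectly aligned joint components, with $\lambda_P=\lambda_R=2$ and $\lambda_P=\lambda_R=1$.

No filter applied to $S$ can tell whether the joint rank is $0$, $1$ or $2$. Yet the largest singular value of $Y$ separates the three models.

### 3.4. Estimation of the loadings

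Fix a unit vector $e\in\mathbb R^k$ and the target $u_*=Ue$. For example, $u_*$ may be the leading left singular vector of $UA^\top BV^\top$. Put $\omega_j=\langle f_j,C_Y^{1/2}Ae\rangle^2$.

**Theorem 3.5 (Minimax overlap).** *Suppose that the spikes above $\tau$ are $\lambda_1>\dots>\lambda_J$. For $j\le J$,*
$$\langle\hat u_j,u_*\rangle^2\to\zeta_j:=\frac{\lambda_j^3-(\beta_p\beta_q+\beta_p+\beta_q)\lambda_j-2\beta_p\beta_q}{\lambda_j^2(\lambda_j+1)(\lambda_j+\beta_q)}\,\omega_j .$$
*Moreover, with the supremum taken over all unit-vector estimators based on $S$, which may know $A$, $B$ and $e$,*
$$\sup_{\hat u}\ \inf_{U,V}\ \mathbb E\langle\hat u(S),u_*\rangle^2\ \longrightarrow\ \max_{j\le J}\zeta_j .$$
*The maximum is read as $0$ when $J=0$.*

The proof is in Appendix D, and right singular vectors are handled symmetrically. The first statement restates the overlap formulas of [10, 12] for a general target. The second is the lower bound.

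**Remark 3.6 (Skewing and duplication).** The vector $\hat u_j$ aligns with the skewed direction $UA^\top C_Y^{1/2}f_j$, and Theorem 3.5 says that no correction computed from $S$ brings it closer to $u_*$. When a component is duplicated, a suitable combination of its two singular vectors beats both, as noted in [12]. This combination cannot be found from $S$, which leaves their relative sign undetermined. In the second model of Remark 3.4, $\zeta_1=9/20$ and $\zeta_2=2/15$. The optimum from $S$ is therefore $9/20$, whereas PCA of $X$ attains $4/5$.

## 4. Cross-Covariance Methods versus PCA

Assume that there are no individual components. Separate PCA detects all $r$ components in both blocks exactly when $K_P\succ\sqrt{\beta_p}\,I$ and $K_R\succ\sqrt{\beta_q}\,I$ [10, §4]. Since $\xi'(\tau)=0$ gives $\tau^2>\beta_p+\beta_q$, we may define $\rho_*>0$ by
$$\rho_*^2=\frac{(\tau-\sqrt{\beta_p})(\tau-\sqrt{\beta_q})}{(1+\tau)\sqrt{\beta_p\beta_q}} .$$
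For instance, $\rho_*^2=1/3$ when $\beta_p=\beta_q=1$.

**Proposition 4.1 (Critical alignment).**

1. *If every $\rho_i\ge\rho_*$ and separate PCA detects all components, then $S$ has at least $r$ outliers.*
2. *If every $\rho_i<\rho_*$, there are $K_P,K_R$ for which separate PCA detects all components while, under Haar loadings, $S$ is contiguous to noise and every estimator based on $S$ has vanishing overlap.*

*Proof.* The larger root of (2.2) is at least $\max(\lambda_P,\lambda_R)$, and strictly larger when $\rho>0$. It is at most $\tau$ if and only if $\lambda_P,\lambda_R<\tau$ and
$$\rho^2\le\frac{(\tau-\lambda_P)(\tau-\lambda_R)}{(1+\tau)\lambda_P\lambda_R}.$$
Strict inequality corresponds to a root below $\tau$. The right side is strictly decreasing in both strengths, and it equals $\rho_*^2$ at $(\sqrt{\beta_p},\sqrt{\beta_q})$.

When $K_P$ and $K_R$ are scalar matrices, the configuration splits into $r$ rank-one configurations. Taking both scalars slightly above the PCA thresholds proves part 2, by Theorems 3.2 and 3.5. For part 1, the ordered eigenvalues of $C_XC_Y$ are nondecreasing in each factor. We may therefore replace $K_P$ and $K_R$ by their smallest eigenvalues times the identity, and conclude by (A.1) below. ∎

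## 5. Discussion and Concluding Remarks

The threshold and the three defects described in [10] belong to the matrix $S$ itself. A procedure that improves on them must return to the blocks, as the algorithms of [6, 11] do, or use prior structure in the loadings, such as sparsity. For the same reason, our bounds do not cover PLS variants that deflate $X$ and $Y$ separately.

Three points remain open. Theorem 3.2 does not classify lists that differ only in the multiplicity of $\tau$. Contiguity allows tests with power strictly between their level and one, and we have not computed the optimal power. Finally, the proofs rely on Gaussian noise.

## Appendix A. Preliminary Tools

### A.1. Cited results

**(F1)** ([10, §3.2], [12, Proposition 2.1]). Without signal, $\frac1n\sum_{i\le n}\delta_{s_i^2}$ converges to a law $\mu$, and $s_1^2\to x_+$. Put $\kappa(z)=\int\frac{t}{z-t}\,\mu(dt)$ and $w(z)=1/\kappa(z)$. Then $\xi(w(z))=z$, and $w$ is an increasing bijection from $(x_+,\infty)$ onto $(\tau,\infty)$.

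**(F2)** ([5, Theorem 2.6], applied with (F1)). Let $s\sim\mathbb G_\emptyset$ and let $O$ be an independent Haar orthogonal matrix. For fixed $j$, the $j$th squared singular value of $D_\Lambda O\operatorname{diag}(s)$ tends to $\xi(\max(\lambda_j,\tau))$, where $\lambda_j=0$ beyond the list.

**(F3)** ([2]). Let $G$ be $n\times p$ standard Gaussian, let $c=p/n$, and let $a=a_n$ converge in $(0,\infty)$. Then $\frac1n\operatorname{Tr}(GG^\top/n+aI)^{-1}=m+O_P(1/n)$, where $m>0$ solves $1/m=a+c/(1+m)$.

### A.2. Contiguity criteria

Mutual contiguity is transitive, and it is preserved when the same Markov kernel is applied to both laws.

**Lemma A.1.** *Each of the following conditions implies $\mathbb P\bowtie\mathbb Q$.*

*(a) $\mathbb P=\int\mathbb P_h\,\pi(dh)$ and $\mathbb Q=\int\mathbb Q_h\,\pi(dh)$, where $\mathrm{KL}(\mathbb P_h\|\mathbb Q_h)+\mathrm{KL}(\mathbb Q_h\|\mathbb P_h)=O_P(1)$ for $h\sim\pi$.*

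*(b) On an event $\Omega$ whose probability tends to one under both laws, $d\mathbb Q/d\mathbb P=N_ne^H$, where $N_n$ is deterministic and $H=O_P(1)$ under both laws.*

*Proof.* (a) For any event, $\mathbb Q_h(\mathcal E)\log(1/\mathbb P_h(\mathcal E))\le\mathrm{KL}(\mathbb Q_h\|\mathbb P_h)+\log2$. If $\mathbb P(\mathcal E_n)\to0$, then $\mathbb P_h(\mathcal E_n)\to0$ in $\pi$-probability. Hence so does $\mathbb Q_h(\mathcal E_n)$, and $\mathbb Q(\mathcal E_n)\to0$. The converse is symmetric.

(b) Given $\varepsilon<1/2$, choose $L$ so that $\Omega\cap\{|H|\le L\}$ has probability at least $1-\varepsilon$ under both laws for large $n$. Integrating the density over this event gives $e^{-L}/2\le N_n\le2e^L$. On this event the two laws are therefore within a factor $2e^{2L}$ of each other. ∎

We use (a) in two situations. The first is Gaussian vectors with identity covariance whose means differ by $O_P(1)$ in norm. The second is $O(n)$ i.i.d. centered Gaussian vectors whose covariances are bounded below and differ by $O_P(n^{-1/2})$ in Frobenius norm.

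**Lemma A.2.** *For a given configuration, the laws of $(X,Y)$ under Haar and Gaussian loadings are mutually contiguous.*

*Proof.* A standard Gaussian $p\times k$ matrix $G$ equals $U(G^\top G)^{1/2}$ with $U$ Haar, and $(G^\top G)^{1/2}=\sqrt p\,I+O_P(1)$. The same holds for $V$. Under this coupling the conditional means of $(X,Y)$ differ by $O_P(1)$ in Frobenius norm, so Lemma A.1(a) applies. ∎

### A.3. Adding spikes by a Markov kernel

Let $\mathsf K_\Lambda$ be the kernel that sends $s$ to the singular values of $D_\Lambda O\operatorname{diag}(s)$, with $O$ Haar orthogonal.

**Lemma A.3.** *We have $\mathsf K_\Lambda\mathbb G_\emptyset=\mathbb G_\Lambda$ and $\mathsf K_\Lambda\mathbb G_{\Lambda'}\bowtie\mathbb G_{\Lambda\cup\Lambda'}$.*

*Proof.* We use Gelfand's transposition argument. Call a square random matrix bi-invariant if its law is invariant under left and right orthogonal multiplication. Such a matrix has the same law as its transpose. Hence independent bi-invariant matrices commute in law:
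$$Z_1Z_2\overset d=(Z_1Z_2)^\top=Z_2^\top Z_1^\top\overset d=Z_2Z_1 .$$

Let $Z_1,Z_2,Z,Z'$ be independent bi-invariant $n\times n$ matrices with the singular values of $G_1/\sqrt p$, $G_2/\sqrt q$, $D_\Lambda$, $D_{\Lambda'}$. Then $\mathsf K_\Lambda\mathbb G_{\Lambda'}$ is the law of the singular values of $ZZ_1Z'Z_2\overset d=Z_1ZZ'Z_2$. These are distributed as the singular values of
$$(D_\Lambda G_1)^\top(OD_{\Lambda'}O^\top G_2)/\sqrt{pq}.$$
Taking $\Lambda'=\emptyset$ gives the first claim.

In general, the columns of the second factor have covariance $I+T'\operatorname{diag}(\Lambda')T'^\top$, where $T'$ is a Haar frame. This frame is within $O_P(n^{-1/2})$ of a frame whose first $|\Lambda|$ rows vanish. With the latter frame, the effective spikes are exactly $\Lambda\cup\Lambda'$. Apply Lemma A.1(a) and Proposition 3.1. ∎

By (F2) and Lemmas A.2 and A.3, for each fixed $j$ and every type of loadings,
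$$s_j^2\to\xi(\max(\lambda_j,\tau)). \tag{A.1}$$

### A.4. Linear spectral statistics

**Lemma A.4.** *Let $Z_0$ be $E/\sqrt n$ or $E^\top F/\sqrt{pq}$, and suppose that $Z$ can be coupled with $Z_0$ so that $Z-Z_0$ has bounded rank. Let $f=f_n$ vanish at $0$ and have uniformly bounded Lipschitz constant and total variation. Then*
$$\sum_if(s_i(Z))=\mathbb E\sum_if(s_i(Z_0))+O_P(1).$$

*Proof.* The statistic is an $O(\sqrt n)$-Lipschitz function of the matrix in Frobenius norm. For $Z_0$, its squared gradient in $(E,F)$ is therefore $O(1)$ in the first case and $O((\|E\|^2+\|F\|^2)/n)$ in the second. The Gaussian Poincaré inequality gives a bounded variance. By interlacing, replacing $Z_0$ by $Z$ changes the statistic by at most $\operatorname{rank}(Z-Z_0)$ times the total variation of $f$. ∎

## Appendix B. Contiguity for One Subcritical Spike

**Proposition B.1.** *If $0<\lambda<\tau$, then $\mathbb G_{(\lambda)}\bowtie\mathbb G_\emptyset$.*

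In this appendix $\beta_p$ and $\beta_q$ denote the exact ratios $n/p$ and $n/q$. The constants defined below thus depend on $n$. They converge, and their limits satisfy the same strict inequalities.

### B.1. The three roots

Let $w>\tau$ satisfy $\xi(w)=\xi(\lambda)$. Since $\xi$ vanishes at $-\min(1,\beta_p,\beta_q)$ and tends to $+\infty$ at $0$, there is a third root $-\gamma$ with $0<\gamma<\min(1,\beta_p,\beta_q)$. Hence
$$(x+1)(x+\beta_p)(x+\beta_q)-\xi(w)x^2=(x-\lambda)(x-w)(x+\gamma).$$
Evaluating at $x=0$ and at $x=-\beta_p$ gives
$$\lambda\gamma=\frac{\beta_p\beta_q}{w},\qquad\Big(1+\frac\lambda{\beta_p}\Big)\Big(1-\frac\gamma{\beta_p}\Big)=\Big(1+\frac1w\Big)\Big(1+\frac{\beta_q}w\Big).$$
Put
$$c=p/n,\qquad \ell=c\lambda,\qquad g=c\gamma,\qquad\alpha=1+\beta_q/w,\qquad\theta=(1+w)^{-1/2}.$$
Then $0<g<\min(1,c)$, and the two identities become
$$\bar x:=(1+\ell)(1-g)=\frac{\alpha}{1-\theta^2},\qquad\bar y:=c+\ell g=c\alpha. \tag{B.1}$$

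### B.2. Two contiguous laws for one block

For an $n\times p$ matrix $X$ and a unit vector $u$, set
$$W=X^\top X/n,\qquad t=\frac{Xu}{\|Xu\|},\qquad x=u^\top Wu,\qquad y=\frac{u^\top W^2u}{x}-x .$$
Thus $nx=\|Xu\|^2$, and $ny$ is the squared norm of the component of $X^\top t$ orthogonal to $u$. These are the squares of the first two entries in the bidiagonal model of [7]. Consider two laws for $X$.

- **Model 1.** Draw $u'$ uniformly on the sphere. The rows of $X$ are i.i.d. $\mathcal N(0,I+\ell u'u'^\top)$.
- **Model 2.** Draw $u$ uniformly on the sphere, and $Xu\sim\mathcal N(0,\bar xI_n)$. Given these, the images under $X$ of an orthonormal basis of $u^\perp$ are i.i.d. $\mathcal N(0,I+(\alpha-1)tt^\top)$.

**Lemma B.2.** *These two laws of $X$ are mutually contiguous.*

*Proof.* Take as reference measure a standard Gaussian $X$ with an independent uniform $u$. In Model 2, the density of $(X,u)$ is proportional to
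$$\exp\Big(\frac n2\big[(1-1/\bar x)\,x+(1-1/\alpha)\,y\big]\Big).$$

In Model 1, let $a=(1-g)(c-g)/g>0$, and define the unit vector $u$ by
$$u'=\frac{(W+aI)^{1/2}u}{\sqrt{x+a}} .$$
For fixed $X$, this is a bijection of the sphere with Jacobian $\det(W+aI)^{1/2}(x+a)^{-p/2}$. Moreover,
$$u'^\top Wu'=x+\frac{xy}{x+a},\qquad u'^\top(W+aI)^{-1}u'=\frac1{x+a}. \tag{B.2}$$
The density of $(X,u')$ is proportional to $\exp\big(\frac{n\ell}{2(1+\ell)}u'^\top Wu'\big)$. So the density of $(X,u)$ in Model 1, relative to Model 2, is proportional to
$$\exp\Big(\frac12\log\det(W+aI)+\frac n2\Phi(x,y)\Big), \tag{B.3}$$
where
$$\Phi(x,y)=\frac\ell{1+\ell}\Big(x+\frac{xy}{x+a}\Big)-c\log(x+a)-\Big(1-\frac1{\bar x}\Big)x-\Big(1-\frac1\alpha\Big)y .$$

*The gradient of $\Phi$ vanishes at $(\bar x,\bar y)$.* From (B.1), we have $\bar x+a=(1-g)\bar y/g$ and $1-1/\alpha=\ell g/\bar y$. Therefore, at $(\bar x,\bar y)$,
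$$\partial_y\Phi=\frac{\ell}{1+\ell}\,\frac{\bar x}{\bar x+a}-\frac{\ell g}{\bar y}=0,$$
and
$$\begin{aligned}\partial_x\Phi&=\frac1{\bar x}-\frac1{1+\ell}+\frac\ell{1+\ell}\,\frac{a\bar y}{(\bar x+a)^2}-\frac c{\bar x+a}\\&=\frac g{(1+\ell)(1-g)}+\frac g{(1-g)\bar y}\Big(\frac{\ell(c-g)}{1+\ell}-c\Big)=0,\end{aligned}$$
because the last bracket equals $-\bar y/(1+\ell)$.

*In both models, $(x,y)=(\bar x,\bar y)+O_P(n^{-1/2})$.* In Model 2 this follows from $nx/\bar x\sim\chi^2_n$ and $ny/\alpha\sim\chi^2_{p-1}$.

In Model 1, rotate $u'$ to the first coordinate vector and write $X=(\sqrt{1+\ell}\,h,\ G)$ with $h$ and $G$ standard Gaussian. The second identity in (B.2) and the Schur complement formula give
$$x=(1+\ell)\,\frac an\,h^\top(GG^\top/n+aI)^{-1}h .$$
The equation in (F3) is solved by $m=g/(c-g)$, for which $am=1-g$. The quadratic form has conditional variance $O(1/n)$, so $x=\bar x+O_P(n^{-1/2})$. Next, $u'^\top Wu'=1+\ell+O_P(n^{-1/2})$, while $\bar x+\bar x\bar y/(\bar x+a)=1+\ell$. The first identity in (B.2) now gives $y=\bar y+O_P(n^{-1/2})$.

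By Taylor's formula, $n(\Phi(x,y)-\Phi(\bar x,\bar y))=O_P(1)$ in both models. In both, $X$ is a perturbation of rank at most two of a standard Gaussian matrix, and $\|W\|$ is below a fixed constant with probability tending to one. Apply Lemma A.4 to $s\mapsto\log(1+s^2/a)$, held constant beyond that range. It shows that $\log\det(W+aI)$ is within $O_P(1)$ of the same deterministic sequence in both models. Lemma A.1(b), applied to (B.3), finishes the proof. ∎

### B.3. Passing to a canonical correlation model

For $0<\vartheta<1$ and unit vectors $u,v$, give $(X,Y)$ the density
$$(1-\vartheta^2)^{n/2}\exp(\vartheta\,u^\top X^\top Yv)$$
relative to the standard Gaussian law. Equivalently, $Xu\sim\mathcal N(0,(1-\vartheta^2)^{-1}I_n)$, the matrix $X$ is standard on $u^\perp$, and $Y=F+\vartheta Xuv^\top$. Let $\mathbb T_\vartheta$ be the resulting law of $s$. It does not depend on $u$ or $v$.

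**Lemma B.3.** *We have $\mathbb G_{(\lambda)}\bowtie\mathbb T_\theta$.*

*Proof.* Apply to Models 1 and 2 the kernel that sends $X$ to the singular values of $X^\top G_2/\sqrt{pq}$. By Lemma B.2, the two image laws are mutually contiguous.

In Model 1 we may write $X=E+\sqrt\ell\,hu'^\top$ with $h\sim\mathcal N(0,I_n)$, and $\sqrt\ell\,\|h\|=\sqrt{\lambda p}+O_P(1)$. By Lemma A.1(a), the image law is mutually contiguous with that of the configuration $A=\sqrt\lambda$, $B=0$. By Lemma A.2, it is then mutually contiguous with $\mathbb G_{(\lambda)}$.

In Model 2, let $C=I+(\alpha-1)tt^\top$ and $X'=C^{-1/2}X$. By (B.1), $X'u\sim\mathcal N(0,(1-\theta^2)^{-1}I_n)$ and $X'$ is standard on $u^\perp$. Also $t=X'u/\|X'u\|$. The key identity is
$$X^\top G_2=X'^\top Y,\qquad Y=C^{1/2}G_2 .$$
Given $(X',u)$, the matrix $Y$ has the law of $F+\sqrt{\beta_q/w}\;th^\top$ with $h\sim\mathcal N(0,I_q)$. Put $v=h/\|h\|$. Both $\sqrt{\beta_q/w}\;th^\top$ and $\theta X'uv^\top$ equal $(\sqrt{n/w}+O_P(1))\,tv^\top$. Lemma A.1(a), applied conditionally on $(X',u,h)$, shows that the image law is mutually contiguous with $\mathbb T_\theta$. ∎

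By (A.1) and Lemma B.3, $s_1^2\to x_+$ under $\mathbb T_\theta$.

### B.4. Comparison with noise

**Lemma B.4.** *We have $\mathbb T_\theta\bowtie\mathbb G_\emptyset$.*

*Proof.* Let $\sigma_\infty^2=\lim\xi(w)$, which exceeds $x_+$. Fix $\sigma_0\in(\sqrt{x_+},\sigma_\infty)$ and let $\Omega=\{s_1\le\sigma_0\}$. For $\sigma>\sigma_0$, define
$$f_\sigma(s)=\frac{\min(s,\sigma_0)^2}{\sigma^2-\min(s,\sigma_0)^2},\qquad\kappa_n=\frac1n\,\mathbb E_{\mathbb G_\emptyset}\sum_if_\sigma(s_i),$$
$$m_p=\frac{1+\beta_p\kappa_n}\sigma,\qquad m_q=\frac{1+\beta_q\kappa_n}\sigma .$$
The product $m_pm_q$ is continuous and decreasing in $\sigma$. By (F1) it converges to $1/(1+w(\sigma^2))$, which is strictly decreasing and equals $\lim\theta^2$ at $\sigma_\infty$. We can therefore choose $\sigma=\sigma_n\to\sigma_\infty$ such that $m_pm_q=\theta^2$ exactly.

For a constant $L$ chosen below, let
$$\mathcal W=\Big\{(\phi,\psi)\in\mathbb R^p\times\mathbb R^q:\ \big|\|\phi\|^2-pm_p\big|\le L\sqrt n,\ \ \big|\|\psi\|^2-qm_q\big|\le L\sqrt n\Big\}.$$
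Give $(X,Y,\phi,\psi)$ the density proportional to
$$\mathbf 1_{\mathcal W}(\phi,\psi)\exp\Big(\phi^\top S\psi-\frac\sigma2\big(\|\phi\|^2+\|\psi\|^2\big)\Big)$$
relative to the product of the standard Gaussian law and Lebesgue measure. Let $\mathbb Q$ be the resulting law of $s$. We compute it in two ways.

First, condition on $(\phi,\psi)$. Then $s\sim\mathbb T_\vartheta$, where $\vartheta=\|\phi\|\|\psi\|/\sqrt{pq}=\theta+O(n^{-1/2})$ uniformly on $\mathcal W$. In particular, the density is integrable for large $n$. The data laws for $\vartheta$ and $\theta$ differ only in the covariance of the $n$ i.i.d. rows of $(Xu,Yv)$. Lemma A.1(a) thus gives $\mathbb Q\bowtie\mathbb T_\theta$. Consequently $\Omega$ has probability tending to one under $\mathbb Q$, as it does under $\mathbb G_\emptyset$.

Second, integrate out $(\phi,\psi)$. On $\Omega$ this gives
$$\frac{d\mathbb Q}{d\mathbb G_\emptyset}(s)=N_n\prod_i\Big(1-\frac{s_i^2}{\sigma^2}\Big)^{-1/2}\pi(s), \tag{B.4}$$
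where $\pi(s)$ is the probability of $\mathcal W$ under the centered Gaussian law with precision matrix $\begin{pmatrix}\sigma I&-S\\-S^\top&\sigma I\end{pmatrix}$. Under that Gaussian law, $\|\phi\|^2$ and $\|\psi\|^2$ have means
$$\frac{p+\sum_if_\sigma(s_i)}\sigma\qquad\text{and}\qquad\frac{q+\sum_if_\sigma(s_i)}\sigma,$$
and variances at most $2(p+q)/(\sigma-\sigma_0)^2$.

Under every $\mathbb T_\vartheta$, the matrix $S$ is a perturbation of rank at most two of a noise-only matrix. Lemma A.4 therefore applies under both $\mathbb Q$ and $\mathbb G_\emptyset$, and shows that these means are $pm_p+O_P(1)$ and $qm_q+O_P(1)$.

By Chebyshev's inequality, we can fix $L$ so that $\pi(s)\ge1/2$ whenever $s\in\Omega$ and both means are within $\sqrt n$ of these values. Thus $\log\pi(s)=O_P(1)$ under both laws. Lemma A.4 also shows that the logarithm of the product in (B.4) is, under both laws, within $O_P(1)$ of one deterministic sequence. Lemma A.1(b) gives $\mathbb Q\bowtie\mathbb G_\emptyset$. ∎

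Lemmas B.3 and B.4 together prove Proposition B.1.

## Appendix C. Proof of Theorem 3.2

With Haar or Gaussian loadings, the law of $S$ is invariant under left and right orthogonal multiplication. It is therefore obtained from the law of $s$ by a fixed Markov kernel. By Lemma A.2, part 1 reduces to showing that $\mathbb G_\Lambda\bowtie\mathbb G_{\Lambda'}$.

For any list $\Lambda_0$ and any $0<\lambda<\tau$, Lemma A.3 and Proposition B.1 give
$$\mathbb G_{\Lambda_0\cup(\lambda)}\ \bowtie\ \mathsf K_{\Lambda_0}\mathbb G_{(\lambda)}\ \bowtie\ \mathsf K_{\Lambda_0}\mathbb G_\emptyset=\mathbb G_{\Lambda_0}.$$
Removing the spikes below $\tau$ one at a time reduces $\Lambda$ and $\Lambda'$ to the same list. This proves part 1.

In part 2, $\max(\lambda_j,\tau)\ne\max(\lambda'_j,\tau)$ for some $j$. Since $\xi$ is strictly increasing on $[\tau,\infty)$, (A.1) shows that $s_j$ has different limits in the two models.

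The statement for deterministic loadings follows because the law of $s$ is the same as for Haar loadings. ∎

## Appendix D. Proof of Theorem 3.5

### D.1. The spectral measure of the target

Let $\tilde X=X/\sqrt p$ and $\tilde Y=Y/\sqrt q$. Fix a large real $\sigma$, and put $z=\sigma^2$, $\kappa=\kappa(z)$ and $w=1/\kappa$. Set $m_p=(1+\beta_p\kappa)/\sigma$ and $m_q=(1+\beta_q\kappa)/\sigma$, so that $m_pm_q=1/(1+w)$ by (F1). Define
$$\mathcal H=\begin{pmatrix}\sigma I&0&-\tilde X^\top&0\\0&\sigma I&0&-\tilde Y^\top\\-\tilde X&0&0&I\\0&-\tilde Y&I&0\end{pmatrix},\qquad\mathcal F=\operatorname{diag}(U,V,T,T).$$
With probability tending to one, $\mathcal H^{-1}$ has bounded norm. Its $(1,1)$ block is $\sigma(z-SS^\top)^{-1}$.

First suppose that there is no signal. By invariance, we may take $U,V,T$ to be independent Haar frames. Then each block of $\mathcal F^\top\mathcal H^{-1}\mathcal F$ that joins two different frames tends to zero. Each remaining block is asymptotic to $I_k$ times the normalized trace of the corresponding block of $\mathcal H^{-1}$. These traces have the following limits.

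- The blocks $(1,1)$ and $(2,2)$ give $m_p$ and $m_q$.
- The block $(3,4)$ is $I+\tilde YS^\top(z-SS^\top)^{-1}\tilde X^\top$, which gives $1+\kappa$.
- The block $(3,3)$ is $\sigma\tilde Y(z-S^\top S)^{-1}\tilde Y^\top$. If $t_3$ is its normalized trace, the Schur complement formula for the first column of $X$ gives $1/m_p=\sigma-\beta_pt_3+o_P(1)$. Hence $t_3\to\kappa/m_p=(1+\kappa)m_q$.
- Symmetrically, the block $(4,4)$ gives $(1+\kappa)m_p$.

The signal perturbs $\mathcal H$ by a fixed matrix acting on the range of $\mathcal F$. Inverting the limit above and using the Woodbury identity, we obtain in general
$$\mathcal F^\top\mathcal H^{-1}\mathcal F\to\begin{pmatrix}m_p^{-1}I&0&-A^\top&0\\0&m_q^{-1}I&0&-B^\top\\-A&0&-m_pI&I\\0&-B&I&-m_qI\end{pmatrix}^{-1}.$$
By block elimination, the $(1,1)$ block of this limit is
$$m_p\Big[I+A^\top C_Y^{1/2}\big((1+w)I-C_Y^{1/2}C_XC_Y^{1/2}\big)^{-1}C_Y^{1/2}A\Big].$$
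Consequently $\sum_{i\le p}\langle\hat u_i,u_*\rangle^2\delta_{s_i^2}$ converges weakly in probability to a law $\nu$ satisfying
$$\int\frac{\nu(dt)}{z-t}=\frac{w(z)+\beta_p}{z\,w(z)}\Big(1+\sum_{j=1}^k\frac{\omega_j}{w(z)-\lambda_j}\Big). \tag{D.1}$$
This identity extends analytically to $z\notin[0,\infty)$. For $j\le J$, the residue at $z=\xi(\lambda_j)$ is
$$\frac{(\lambda_j+\beta_p)\,\xi'(\lambda_j)}{\lambda_j\,\xi(\lambda_j)}\,\omega_j=\zeta_j .$$
By (A.1), $s_j^2$ is the only eigenvalue near this point. Hence $\langle\hat u_j,u_*\rangle^2\to\zeta_j$.

### D.2. The other singular vectors carry no overlap

Let $d=\operatorname{rank}S$. We claim that
$$\max_{J<i\le d}\langle\hat u_i,u_*\rangle^2\to0,\qquad\frac1{p-d}\sum_{i>d}\langle\hat u_i,u_*\rangle^2\to0, \tag{D.2}$$
where the second quantity is $0$ if $d=p$.

Let $z$ approach a point of $(0,x_+]$ from the upper half-plane. The relation $\xi(w(z))=z$ keeps $w(z)$ away from zero. On $(0,\infty)$ we have $\xi\ge x_+$, with equality only at $\tau$. Thus (D.1) stays bounded unless $z\to x_+$ and some $\lambda_j=\tau$. In that case $|z-x_+|=O(|w(z)-\tau|^2)$, so (D.1) is $O(|z-x_+|^{-1/2})$.

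It follows that $\nu$ has no atom in $(0,x_+]$. Since $s_{J+1}^2\to x_+$, weak convergence gives the first limit in (D.2) for the indices with $s_i\ge\varepsilon$, for every $\varepsilon>0$. The neighborhood of zero falls into three cases.

*Case $\beta_p\ge\max(1,\beta_q)$.* As $z\uparrow0$, $w(z)$ tends to $-1/\mu((0,\infty))$, which must be one of the zeros $-1,-\beta_p,-\beta_q$ of $\xi$. Since $d\le p$, we have $\mu((0,\infty))\le1/\beta_p$, so this limit is $-\beta_p$. By (D.1), $\nu(\{0\})=0$, and both claims follow.

In the two remaining cases $p-d\to\infty$, so the second claim is immediate. We use the fact that a Gaussian matrix whose aspect ratio stays away from one has smallest singular value of order $\sqrt n$. This remains true with a signal of bounded rank, as one sees by deleting the rows or columns that carry it.

*Case $\beta_q>\max(1,\beta_p)$.* Let $Q$ be a frame spanning the range of $Y$. Both factors in $S=(Q^\top\tilde X)^\top(Q^\top\tilde Y)$ have their $q$th singular value bounded below, with probability tending to one. Hence no nonzero $s_i$ is close to zero.

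*Case $\beta_p<1$ and $\beta_q\le1$.* The vector $b=(\tilde X\tilde X^\top)^{-1}\tilde Xu_*$ has norm $O_P(1)$. For $s_i>0$, the vector $\hat u_i$ lies in the row space of $X$, so $\langle\hat u_i,u_*\rangle=\langle\tilde X\hat u_i,b\rangle$.

Let $F'$ be the restriction of $\tilde Y$ to the orthogonal complement of the columns of $V$. It is pure noise and independent of $X$. Let $\Pi$ be the spectral projector of $F'F'^\top$ on $[0,\delta^2]$. Since $\|F'^\top\tilde X\hat u_i\|\le s_i$,
$$|\langle\hat u_i,u_*\rangle|\le\|b\|\,s_i/\delta+\|\tilde X\|\,\|\Pi b\| .$$
By invariance, $\mathbb E[\|\Pi b\|^2\mid X]=\|b\|^2\,\mathbb E\operatorname{Tr}\Pi/n$. The last factor is small for small $\delta$ and large $n$, because the Marchenko–Pastur law with ratio $\beta_q\le1$ has no atom at zero. Choosing first $\delta$ and then $\varepsilon$ small handles the indices with $0<s_i<\varepsilon$. This proves (D.2).

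### D.3. Symmetrization

The last step is a standard invariance argument, as used in matrix denoising [15]. The infimum over $U,V$ is at most the average over Haar loadings, so we take the loadings to be Haar.

Write $S=\hat U\Delta\hat V^\top$ for a full singular value decomposition, and put $\eta=\hat U^\top u_*$. By invariance, $(S,u_*)\overset d=(O\Delta O'^\top,O\eta)$, where $O,O'$ are Haar orthogonal matrices independent of $(\Delta,\eta)$.

Let $\Xi$ multiply the first $d$ coordinates of $\mathbb R^p$ by independent random signs, and apply a Haar orthogonal map to the others. Let $\Xi'$ apply the same signs to the first $d$ coordinates of $\mathbb R^q$. Then $\Xi\Delta\Xi'^\top=\Delta$, and $(O\Xi,O'\Xi')$ is again Haar. Hence
$$(S,u_*)\overset d=(O\Delta O'^\top,\ O\Xi\eta).$$
The first component does not involve $\Xi$. The average of $\Xi\eta\eta^\top\Xi^\top$ over $\Xi$ is diagonal, with entries $\eta_i^2$ for $i\le d$ and $\sum_{i>d}\eta_i^2/(p-d)$ otherwise. Every estimator therefore satisfies
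$$\mathbb E\langle\hat u(S),u_*\rangle^2\le\mathbb E\max\Big(\max_{i\le d}\eta_i^2,\ \frac1{p-d}\sum_{i>d}\eta_i^2\Big).$$
By Section D.1, (D.2) and bounded convergence, the right side tends to $\max_{j\le J}\zeta_j$. If $J\ge1$, the corresponding singular vector attains this value for every $U,V$, since the law of its overlap does not depend on them. ∎
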